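\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\setlist[enumerate]{label=(\alph*),itemsep=2pt}

\title{\Large Flexible Controls in Static Panel Data with Instrumental Variables: A Percolation Threshold and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panel instrumental variables (IV) regressions often combine individual fixed effects with flexible covariate adjustment. This paper determines how strong the instrument must then be for any procedure to establish its relevance or to bound the treatment effect. With $N$ individuals, $T\le N^{1-\epsilon}$ periods and controls that take $K$ values, the required strength is of the same order as in a cross-section of size $NT$ until $K$ reaches the order $NT^2$. Beyond that point inference collapses. The required strength tends to zero if and only if $K\le N^{1+o(1)}T^2$, whereas $K=o(N^2T)$ suffices without fixed effects. For $p$ continuous controls with H\"older smoothness $s\le1$, the required strength is $(NT)^{-1/2}+(NT)^{-4s/(4s+p)}+(NT^2)^{-2s/p}$, up to a factor $N^{o(1)}$. In short panels this holds at every smoothness. Fixed effects thus create an incidental parameter problem even though differencing removes them exactly. Anderson--Rubin sets that are valid in finite samples attain the upper bounds.

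\medskip
\noindent\textbf{Keywords:} Anderson--Rubin test, fixed effects, many controls, minimax rate, random graph, weak identification.\\
\textbf{JEL codes:} C12, C14, C23, C26.
\end{abstract}

\section{Introduction}

Researchers who use an instrument in a panel usually defend it in two ways. They include individual fixed effects, and they adjust for time-varying covariates as flexibly as they can. In an additive model the first step is regarded as harmless, since differencing costs only one observation per individual. Double machine learning (DML) has made the second step routine. \citet{baiardi} combine the two and supply first-stage $F$ and Anderson--Rubin (AR) diagnostics, assuming that the differenced nuisance functions can be learnt quickly enough. Their evidence shows that much depends on the adjustment. In two applications, instruments that look strong under two-stage least squares look weak under DML. In a simulation with a first-stage coefficient of $0.001$, the average $F$-statistic based on the Lasso reaches 34. One would like to know what such data can reveal about the instrument, whichever learner is used.

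This paper answers that question for discrete and for smooth controls. We study the \emph{critical strength} $\pi^*$, the smallest first-stage covariance that some test can distinguish from zero. Our bounds on $\pi^*$ also determine when a valid confidence set for the treatment effect can be bounded, and how short it can be. Write $n=NT$.

First, suppose that the controls take $K$ values and have arbitrary bounded effects. Employer identifiers and saturated interactions are examples. Theorem~\ref{thm:discrete} shows that $\pi^*\asymp n^{-1/2}+\sqrt K/n$ for $K$ up to a constant multiple of $NT^2$, and that
\[
\pi^*\to0\quad\Longleftrightarrow\quad K\le N^{1+o(1)}T^2 .
\]
The transition is abrupt. With $T=2$ and $K=N^{1.1}$, the treatment effect could be estimated at rate $N^{-0.45}$ if there were no fixed effects. With fixed effects, no uniformly consistent estimator exists, and an instrument of fixed positive strength can be indistinguishable from an irrelevant one.

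Second, suppose that there are $p$ continuous controls whose effects have H\"older smoothness $s$. Theorem~\ref{thm:smooth} shows that, up to a factor $N^{o(1)}$,
\[
\pi^*\ \text{ is of order }\ n^{-1/2}+n^{-4s/(4s+p)}+(NT^2)^{-2s/p}
\]
when $s\le1$, when $s\ge p/4$, and for every $s$ when $T=N^{o(1)}$. The last term is the cost of the fixed effects. In a short panel with many Lipschitz controls it nearly halves the exponent.

Both results come from the graph that joins each individual to the covariate cells it visits. A cycle in this graph gives a contrast that is free of the fixed effects and of the cell effects. Cycles are guaranteed when $K$ is below the percolation threshold, which has order $NT^2$. Somewhat above the threshold the graph may have no cycles, but it still has long paths, and we use these to construct a consistent estimator. Further above, the graph may break into small trees. Our main technical result constructs two priors, one on relevant and one on irrelevant instruments, under which the data have exactly the same distribution on every small tree.

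The paper relates to three strands of the literature. The first is DML \citep{chernozhukov} for panels and for weak instruments \citep{clarke,baiardi,meng}, which gives sufficient conditions on the learners. Sharp bounds for black-box learners in cross-sections are due to \citet{gu} and \citet{hu}. Our lower bounds concern the additional cost of fixed effects.

The second strand studies minimax estimation of covariance-type parameters in cross-sections. \citet{robins08} showed that close pairs in a random design give the rate $n^{-4s/(4s+p)}$ at low smoothness; see also \citet{robins09} and \citet{shen}. \citet{aronow} and \citet{dobriban} treat $s>1$ with a rough design density. \citet{zeng} show that a homogeneous effect can be estimated with $o(n^2)$ discrete cells. The terms $n^{-1/2}$, $\sqrt K/n$ and $n^{-4s/(4s+p)}$ above come from this literature. The closest precedents for our lower bound are \citet{verzelen} and \citet{kong}, who match spectral moments to limit the estimation of a noise variance in linear regression with an unknown design covariance. We adapt that idea to bounded nuisance functions and a growing number of periods. The reduction to a Markov field on a tree is familiar from sparse block models \citep{mossel}.

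The third strand concerns regression with many controls or two-way effects \citep{donald,cattaneo,jochmans,verdier}. Root-$n$ estimation by series when $s>p/4$ is known from this work. So is the role of the mobility graph, whose cycles \citet{halkiewicz} uses for exact inference. These papers analyse particular procedures. To our knowledge, the threshold $NT^2$ as a limit on all procedures is new, as are the consistent estimator just above it and the joint rate in $N$ and $T$.

Section~\ref{sec:frame} sets out the model. Section~\ref{sec:inf} gives the procedures and the lower bounds. Section~\ref{sec:app} applies them to discrete and smooth controls, and Section~\ref{sec:end} concludes. Proofs are in Appendix~\ref{sec:proofs}.

\section{Econometric Framework}\label{sec:frame}

\subsection{Notation}
For $i\le N$ and $t\le T$ we observe an outcome $Y_{it}$, a treatment $D_{it}$, a scalar instrument $Z_{it}$ and controls $X_{it}$. Dropping the subscript $t$ stacks a variable over periods, and dropping both subscripts stacks it over all $n=NT$ observations. Each individual has an unobserved type $\xi_i$. We write $\E_i$ and $\Var_i$ for moments given $(X_i,\xi_i)$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$.

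We fix a level $\alpha\in(0,1/4)$ and constants $\epsilon\in(0,1)$ and $B\ge2$. Positive constants $c$ and $C$, the constants implicit in $\asymp$, and the meaning of ``$N$ large'' depend only on $(\alpha,\epsilon,B)$ and, where relevant, on $(s,p)$.

\subsection{Model and Assumptions}
We write the partially linear panel IV model as
\begin{align}
Y_{it}&=l_0(X_{it})+\alpha_i+\theta_0W_{it}+U_{it},\\
D_{it}&=r_0(X_{it})+\zeta_i+W_{it},\\
Z_{it}&=m_0(X_{it})+\gamma_i+V_{it}.
\end{align}
Here $\theta_0$ is the treatment effect, and the fixed effects $\alpha_i,\zeta_i,\gamma_i$ are functions of $\xi_i$.

\begin{assumption}\label{a:sample}\textsc{(Sampling)}
Individuals are independent and identically distributed, and $2\le T\le N^{1-\epsilon}$. The law of $(X_i,\xi_i)$ is unknown and unrestricted.
\end{assumption}

\begin{assumption}\label{a:exog}\textsc{(Exogeneity)}
$\E_iV_i=\E_iW_i=\E_iU_i=0$ and $\E_i(V_iU_i')=0$.
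\end{assumption}

\begin{assumption}\label{a:noise}\textsc{(Weak serial dependence)}
For $e_i=W_i$ and for $e_i=\theta_0W_i+U_i$, the eigenvalues of $\Var_i(V_i)$ and $\Var_i(e_i)$ are at most $B$, and $\Var_i(V_i'\Gamma e_i)\le B^2\|\Gamma\|_F^2$ for every $T\times T$ matrix $\Gamma$.
\end{assumption}

\begin{assumption}\label{a:class}\textsc{(Nuisance class)}
The functions $l_0,r_0,m_0$ belong to a known class $\F$.
\end{assumption}

\begin{remark}\label{r:noise}
For bounded $T$, Assumption~\ref{a:noise} follows from bounded conditional fourth moments, with arbitrary serial dependence. For any $T$, it holds with $B=2$ if the pairs $(V_{it},e_{it})$ are conditionally independent over $t$ and their entries are bounded by 2 and have variance at most 1.
\end{remark}

Let $\mathcal P(\F)$ be the set of laws that satisfy these assumptions, and let $\Pi_i=\E_i(V_iW_i')$. The instrument is \emph{irrelevant} if $\Pi_i=0$ almost surely. It has \emph{strength at least $\pi$} if, almost surely, $v'\Pi_iv\ge\pi|v|^2$ for all $v\in\R^T$. A linear first stage with slope $\pi_0$ and a strictly exogenous instrument gives $\Pi_i=\pi_0\Var_i(V_i)$.

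\begin{definition}[Critical strength]
$\pi^*(\F)$ is the infimum of the values $\pi>0$ for which some test rejects with probability at most $\alpha$ at every law in $\mathcal P(\F)$ with an irrelevant instrument, and with probability at least $1-2\alpha$ at every law in $\mathcal P(\F)$ with strength at least $\pi$.
\end{definition}

No law has strength above $B$, so $\pi^*(\F)\le B$.

\subsection{Contrasts for Panel Data with IV}
A \emph{contrast projection} is an $n\times n$ orthogonal projection $Q$ that depends only on $X$ and annihilates the $N$ individual dummies. Its rank and its worst-case bias are
\[
R=\tr\,Q,\qquad \omega=\sup_{f\in\F}|Qf(X)|^2/R .
\]
We use two constructions. Partition the covariate space into $K$ cells. Form the bipartite multigraph in which observation $(i,t)$ is an edge from individual $i$ to the cell containing $X_{it}$.

The \emph{cycle projection} removes the individual dummies and the cell dummies. Its rank is the cycle rank of the graph, that is, the number of edges minus the number of vertices plus the number of components.

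For the second construction, a \emph{chain} of length $\ell$ consists of distinct individuals $i_1,\dots,i_\ell$ and periods $t_j\ne t_j'$ such that $X_{i_jt_j'}$ and $X_{i_{j+1}t_{j+1}}$ share a cell for each $j<\ell$. It is \emph{closed} if $X_{i_\ell t_\ell'}$ and $X_{i_1t_1}$ also share a cell. A chain defines a unit vector $v\in\R^n$ by
\begin{equation}\label{eq:chain}
v'Y=(2\ell)^{-1/2}\sum_{j=1}^{\ell}\big(Y_{i_jt_j'}-Y_{i_jt_j}\big).
\end{equation}
Individual effects cancel in this sum, and cell effects telescope. A \emph{$J$-chain} is either a chain of length $J$ or a closed chain of length at most $J$. The \emph{chain projection} is $\sum vv'$, summed over a largest family of $J$-chains no two of which share an individual.

\section{Estimation and Inference}\label{sec:inf}

\subsection{Contrast Estimator and AR Confidence Set}
Given a contrast projection, define
\[
S_D=\frac{Z'QD}{R},\qquad S_Y=\frac{Z'QY}{R},\qquad
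\Delta=\sqrt{\frac2\alpha}\Big(2\omega+\frac{3B}{\sqrt R}\Big).
\]
If $R=0$, set $S_D=S_Y=0$ and $\Delta=\infty$. The estimator is $\widehat\theta=S_Y/S_D$. The relevance test rejects when $S_D>\Delta$. The confidence set is
\[
CS=\{\theta\in\R:\ |S_Y-\theta S_D|\le\Delta(1+|\theta|)\}.
\]
This is an \citet{ar} set widened for worst-case bias, in the spirit of \citet{noack}.

\begin{proposition}[Finite-sample validity]\label{p:valid}
At every law in $\mathcal P(\F)$ there is an event of probability at least $1-\alpha$ on which:
\begin{enumerate}
\item $\theta_0\in CS$;
\item if the instrument is irrelevant, the test does not reject;
\item if the strength is at least $\pi$ and $\pi\ge4\Delta$, the test rejects, and every point of $CS$, including $\widehat\theta$, is within $4\Delta(1+|\theta_0|)/\pi$ of $\theta_0$.
\end{enumerate}
In particular, if $\Pr(\Delta>\bar\Delta)\le\alpha$ throughout $\mathcal P(\F)$, then $\pi^*(\F)\le4\bar\Delta$.
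\end{proposition}

The next result shows that enough contrasts exist under every covariate distribution. Let $H$ be $n$ minus the number of occupied cells, and let $\bar K=\max(K,n)$.

\begin{proposition}[Number of contrasts]\label{p:rank}
Let $X_1,\dots,X_N$ be independent and identically distributed, with $N,T\ge2$.
\begin{enumerate}
\item $\Pr\{H<n^2/(12\bar K)\}\le48\bar K/(N^2T)$.
\item If $K\le NT^2/96$, then with probability at least $1-2T/N$ the cycle projection has $R\ge H/4$ and $R\ge n^2/(96\bar K)$.
\item Let $K>NT^2/96$ and $T\le N^{1-\epsilon}$. Put $b=\lceil96K/(NT^2)\rceil$ and
\[
J=\Big\lfloor\frac{\epsilon\log N}{2\log(2b)}\Big\rfloor .
\]
If $J\ge1$ and $N$ is large, the chain projection has $R\ge N^{\epsilon/3}$ with probability at least $1-2N^{-\epsilon/3}$.
\end{enumerate}
\end{proposition}

\subsection{Limits to Inference under Weak Identification}
A prior on $\mathcal P(\F)$ induces a distribution of the observed sample. Call two priors \emph{$\tau$-close} if these distributions are within $\tau$ in total variation.

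\begin{definition}[Concealed covariance]
A number $\kappa>0$ is \emph{$\tau$-concealed} by $\F$ if both of the following hold.
\begin{enumerate}[label=(\roman*)]
\item There are $\tau$-close priors, one on laws with $\Pi_i=0$ and one on laws with $\Pi_i=\kappa I$.
\item For every $\pi\in(0,1/8]$ there are $\tau$-close priors on laws with $\Pi_i=\pi I$, one with $\theta_0=0$ and one with $\theta_0=\kappa/\pi$.
\end{enumerate}
\end{definition}

\begin{remark}[Consequences]\label{r:cons}
By (i), every level-$\alpha$ relevance test has power at most $\alpha+\tau$ at some law of strength $\kappa$. Hence $\pi^*(\F)\ge\kappa$ if $\tau\le1/4$.

Next, a law with $\Pi_i=0$ satisfies the model for every value of $\theta_0$. At such a law, a confidence set with coverage $1-\alpha$ on $\mathcal P(\F)$ contains each integer with probability at least $1-\alpha$. By Fatou's lemma it contains infinitely many integers with at least that probability, as in \citet{dufour}. By (i), it is then unbounded with probability at least $1-\alpha-\tau$ at some law of strength $\kappa$.

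Finally, by (ii), every estimator misses $\theta_0$ by at least $\kappa/(2\pi)$, with probability at least $(1-\tau)/2$, at some law of strength $\pi$.
\end{remark}

Say that $\F$ \emph{interpolates $K$ points at scale $A$} if there is a set of $K$ points on which every function with values in $[-A,A]$ agrees with some member of $\F$.

\begin{proposition}[Lower bounds]\label{p:lower}
Suppose that $\F$ interpolates $K$ points at scale $A\le1/16$, and that $N$ is large.
\begin{enumerate}
\item The numbers $1/(3\sqrt n)$ and $\min\{A^2,\sqrt K/(5n)\}$ are $1/4$-concealed.
\item If $K\ge N^{1+\eta}T^2$ with $6(\log N)^{-1/3}\le\eta\le1$, then $c_0A^2\eta^8$ is $\tau_N$-concealed. Here $c_0>0$ is a universal constant and $\tau_N\to0$ is a universal sequence.
\end{enumerate}
\end{proposition}

Part (a) is a standard cross-sectional argument. Part (b) is the central result of the paper, and it is where fixed effects matter.

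\begin{remark}[The least favourable laws]\label{r:laws}
The laws used in part (b) are simple. The fixed effects are bounded. The instrument, treatment and outcome are binary. Given $\xi_i$, the observations are independent and identically distributed over time, so there is no feedback. Exclusion holds in the stronger form $\E(U_i\mid Z_i,X_i,\xi_i)=0$, and in the irrelevant case $D_i$ and $Z_i$ are conditionally independent. Step 6 of the proof gives a variant with a three-valued, conditionally homoskedastic instrument. In that variant the conditional linear projection of $W_i$ on $V_i$ has an exactly constant slope.
\end{remark}

\section{Applications: Discrete and Smooth Controls}\label{sec:app}

The lower bounds below come from Proposition~\ref{p:lower}, and the nontrivial upper bounds come from Proposition~\ref{p:valid}. They therefore carry over to the treatment effect. If the strength $\pi\le1/8$ is a large enough multiple of the upper bound and $|\theta_0|\le1$, the same bounds divided by $\pi$ apply to the best estimation error.

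\subsection{Discrete Controls}
Let $\F_K$ be the class of all functions from a set of $K$ points to $[-1,1]$.

\begin{theorem}[Percolation threshold]\label{thm:discrete}
For large $N$:
\begin{enumerate}
\item if $K\le NT^2/96$, then $\pi^*(\F_K)\asymp n^{-1/2}+\sqrt K/n$;
\item if $K>NT^2/96$, then $\pi^*(\F_K)\le C\log\{2+K/(NT^2)\}/\log N$;
\item if $K\ge N^{1+\eta}T^2$ with $6(\log N)^{-1/3}\le\eta\le1$, then $\pi^*(\F_K)\ge c\eta^8$.
\end{enumerate}
Consequently, along any sequence of $(N,T,K)$ with $N\to\infty$ and $2\le T\le N^{1-\epsilon}$,
\[
\pi^*(\F_K)\to0\quad\Longleftrightarrow\quad\limsup\frac{\log\{K/(NT^2)\}}{\log N}\le0 .
\]
\end{theorem}

\begin{remark}[The jump]
At $K=\lfloor NT^2/96\rfloor$ the critical strength has order $N^{-1/2}$. Multiplying $K$ by a factor $N^{o(1)}$ raises it to at least $c(\log N)^{-8/3}$. Under part (c), any rule based on an $F$-statistic that declares all instruments of strength $c\eta^8$ relevant with probability tending to one has size tending to one. This is so whatever learner the statistic uses.
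\end{remark}

\begin{remark}[No fixed effects]
If the fixed effects were known to be zero, $Q$ would only have to remove the cell dummies, and its rank would be $H$. By Proposition~\ref{p:rank}(a), the rate in part (a) would then persist for all $K=o(N^2T)$.
\end{remark}

\begin{remark}[Beyond two-way least squares]
Suppose that the $X_{it}$ are independent and uniform, with $K/(NT^2)\to\infty$ and $K\le N^{1+o(1)}T^2$. The cycle count in Step 3 of Appendix~\ref{sec:lowerproof} shows that the graph is a forest with probability tending to one. The regression on individual and cell dummies then fits perfectly, and the usual IV estimator is undefined. With an instrument of fixed strength, the chain estimator is still consistent.
\end{remark}

\subsection{Smooth Controls}
Let $\mathcal H_s$ be the class of functions on $[0,1]^p$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by one, and whose derivatives of the highest of these orders are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant one. Put
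\[
\rho=n^{-1/2}+n^{-4s/(4s+p)}+(NT^2)^{-2s/p}.
\]

\begin{theorem}[Optimal rate in $N$ and $T$]\label{thm:smooth}
For large $N$:
\begin{enumerate}
\item for every $s>0$,
\[
\pi^*(\mathcal H_s)\ge c\Big\{n^{-1/2}+n^{-4s/(4s+p)}+(NT^2)^{-2s/p}e^{-C(\log N)^{2/3}}\Big\};
\]
\item for $s\le1$, $\pi^*(\mathcal H_s)\le C\rho$;
\item for every $s>0$, $\pi^*(\mathcal H_s)\le C(n^{-1/2}+n^{-2s/p})$.
\end{enumerate}
Consequently $\pi^*(\mathcal H_s)=\rho N^{o(1)}$ if $s\le1$, if $s\ge p/4$, or if $T=N^{o(1)}$.
\end{theorem}

\begin{remark}[How long the panel must be]
For bounded $T$, the exponent of $N^{-1}$ is $\min(1/2,2s/p)$ at every smoothness. Now let $s\le1$ and $s<p/4$. The panel has the exponent of a cross-section of size $n$ exactly when
\[
T\ge N^{(p-4s)/(8s)-o(1)}.
\]
With eight Lipschitz controls, for example, the rate is $n^{-1/4}$ in a short panel. It reaches the cross-sectional rate $n^{-1/3}$ when $T$ is about $\sqrt N$.
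\end{remark}

\section{Conclusion}\label{sec:end}
Fixed effects do not change the rate of inference while the number of covariate cells that must be resolved is below the order $NT^2$. Once it is polynomially larger, they allow confounding to imitate a first stage or a treatment effect, and no choice of learner or critical value can prevent this. Contrasts along cycles and chains attain the boundary.

Three questions remain open. We have not determined the exact rate above the threshold in Theorem~\ref{thm:discrete}, where the bounds are $\eta^8$ and $\eta$. We have not determined the factor $N^{o(1)}$ in Theorem~\ref{thm:smooth}. Finally, when $1<s<p/4$ and $T$ grows polynomially, our bounds differ by a power of $T$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{p:valid}}
Condition on all the $(X_i,\xi_i)$, and split $Q$ into $T\times T$ blocks $Q_{ij}$. Since $Q$ removes the fixed effects,
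\[
R\,S_D=m_0(X)'Qr_0(X)+m_0(X)'QW+V'Qr_0(X)+V'QW .
\]
The first term is at most $R\omega$ in absolute value. The second and third have mean zero and variance at most $BR\omega$.

The last term has mean $R\bar\pi$, where $\bar\pi=\sum_i\tr(Q_{ii}\Pi_i)/R$. Each $Q_{ii}$ is symmetric and positive semidefinite. Hence $\bar\pi\ge\pi$ if the strength is at least $\pi$, while $\bar\pi=0$ under irrelevance. The variables $V_i'Q_{ii}W_i$, and $V_i'Q_{ij}W_j+V_j'Q_{ji}W_i$ for $i<j$, are mutually uncorrelated. Assumption~\ref{a:noise} therefore gives $\Var(V'QW)\le2B^2\|Q\|_F^2=2B^2R$. Thus
\[
\{\E(S_D-\bar\pi)^2\}^{1/2}\le\omega+2\sqrt{B\omega/R}+B\sqrt{2/R}\le2\omega+3B/\sqrt R .
\]
By Assumption~\ref{a:exog}, the same argument bounds $S_Y-\theta_0\bar\pi$. By Markov's inequality, with probability at least $1-\alpha$,
\[
|S_D-\bar\pi|\le\Delta\quad\text{and}\quad|S_Y-\theta_0\bar\pi|\le\Delta .
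\]
On this event, (a), (b) and the rejection in (c) are immediate. For $\theta\in CS$ we also have
\[
\bar\pi|\theta-\theta_0|\le2\Delta(1+|\theta|)\le2\Delta(1+|\theta_0|+|\theta-\theta_0|),
\]
which gives the rest of (c). \qed

\subsection{Proof of Proposition~\ref{p:rank}}
\textbf{Step 1: Repeated visits.} Add empty cells so that there are $\bar K$ in all. Let $\mu_k$ be the expected number of visits that one individual makes to cell $k$, so that $\sum_k\mu_k=T$. The cell is empty with probability at least $(1-\mu_k)_+^N$. The function $h(\mu)=N\mu-1+(1-\mu)_+^N$ is convex, and for $\mu\le1/N$ the Bonferroni inequalities give
\[
h(\mu)\ge\binom N2\mu^2-\binom N3\mu^3\ge N^2\mu^2/6 .
\]
By Jensen's inequality, $\E H\ge\sum_kh(\mu_k)\ge\bar Kh(T/\bar K)\ge n^2/(6\bar K)$.

Let $H_i$ be the value of $H$ for the sample without individual $i$. Then $H-H_i$ equals $T$ minus the number of cells visited only by $i$. It lies in $[0,T]$ and is at most the number of observations of $i$ that share a cell with another observation. Hence $\sum_i(H-H_i)\le2H$. The Efron--Stein inequality \citep[Theorem 3.1]{blm} gives
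\[
\Var(H)\le\sum_i\E(H-H_i)^2\le2T\,\E H .
\]
So $\Pr(H<\E H/2)\le8T/\E H$, which proves (a).

\medskip\noindent
\textbf{Step 2: Cycles.} Counting dummies shows that $R\ge H-N\ge n-K-N$. If $K\le n/4$, then $R\ge n/4$ and (b) holds surely. Otherwise $\bar K\le4K\le NT^2/24$. By (a), with probability at least $1-2T/N$ we have $H\ge n^2/(12\bar K)\ge2N$. Then $R\ge H/2$, which proves (b).

\medskip\noindent
\textbf{Step 3: Chains.} Generate the sample by drawing $bN$ individuals and keeping a uniformly random subset of size $N$. Part (b) applies to the larger sample. With probability at least $1-2T/(bN)\ge1-N^{-\epsilon}$, its graph has cycle rank at least $\min(bN,bNT/96)\ge N/48$. Condition on such a graph.

Every cycle contains a $J$-chain: the cycle itself if it passes through at most $J$ individuals, and a segment of it otherwise. Extract one such chain, delete all edges of its individuals, and repeat while a cycle remains. Each round deletes at most $JT$ edges, so it lowers the cycle rank by at most $JT$. We obtain at least $N/(48JT)\ge N^\epsilon/(48J)$ chains, no two of which share an individual.

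Since $J\le N/2$, each chain lies in the retained subset with probability at least $(2b)^{-J}\ge N^{-\epsilon/2}$. These events are pairwise negatively correlated, because the chains are disjoint and the subset has fixed size. The number of retained chains therefore has mean $\mu\ge N^{\epsilon/2}/(48J)$ and variance at most $\mu$. As $J\le\log N$, we have $\mu\ge4N^{\epsilon/3}$ for large $N$. By Chebyshev's inequality, the number is below $\mu/2$ with probability at most $N^{-\epsilon/3}$. This proves (c). \qed

\subsection{Proof of Proposition~\ref{p:lower}}\label{sec:lowerproof}
\textbf{Preliminaries.} We need two lists of numbers whose sums differ but whose higher power sums agree. The construction uses the classical device of a self-reciprocal polynomial with all its zeros on the unit circle.

\begin{lemma}\label{l:sums}
Let $M\ge2$ be an integer and let $0\le\delta\le1/(4M^2)$. There are $q^0,q^1\in[0,1]^M$ such that every polynomial $\psi$ of degree less than $M$ satisfies
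\[
\sum_{j=1}^M\psi(q^0_j)-\sum_{j=1}^M\psi(q^1_j)=\delta\,\psi'(0).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the Taylor polynomial of order $M-1$ of $\exp(4\delta\sum_{k=1}^{M-1}kz^k)$. Its coefficients are nonnegative and sum to at most $e^{1/2}<2$, and $\Phi(0)=1$. So $\Phi$ has no zero in the closed unit disc. Put $\Psi(z)=\Phi(z)+z^{2M}\Phi(1/z)$.

The ratio $z^{2M}\Phi(1/z)/\Phi(z)$ is analytic on the closed disc, has modulus one on the circle, and vanishes at zero. Its modulus is therefore below one in the open disc, so $\Psi$ has no zero there. Since $\Psi(z)=z^{2M}\Psi(1/z)$, all $2M$ zeros of $\Psi$ lie on the circle. None is real, because $\Psi(\pm1)=2\Phi(\pm1)\neq0$. Hence
\[
\Psi(z)=\prod_{j=1}^M(1-2z\cos\vartheta_j+z^2)
\]
for some angles $\vartheta_j$. The polynomials $\Psi$ and $\Phi$ agree through order $M-1$. Comparing the coefficients of their logarithms gives
\[
\sum_j\cos k\vartheta_j=-2\delta k^2\qquad(1\le k<M).
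\]
Set $q_j^0=(1-\cos\vartheta_j)/2$, and define $q^1$ in the same way with $\delta=0$. Let $\psi_k(q)$ be the $k$th Chebyshev polynomial evaluated at $1-2q$. Then $\psi_k(q_j^0)=\cos k\vartheta_j$ and $\psi_k'(0)=-2k^2$. The identity thus holds for the basis $\psi_0,\dots,\psi_{M-1}$.
\end{proof}

All our laws have the following form. The controls lie in the interpolated set, and $a_{it}=f(X_{it})+\gamma_i$, with $|f|\le A$ and $|a_{it}|\le1/8$. Given $(X_i,\xi_i)$, the \emph{responses} $(Z_{it},D_{it},Y_{it})\in\{-1,1\}^3$ are independent over $t$, with probabilities
\begin{equation}\label{eq:pmf}
\varphi_\nu(z,d,y\mid a_{it})=\tfrac18\big\{1+\pi zd+a_{it}(z+w)+(a_{it}^2+\nu)zw\big\},\qquad0\le\pi,\nu\le\tfrac18 .
\end{equation}
The conditional mean of $Z_{it}$ is $a_{it}$. The symbol $w$ stands for $d$ or $y$, according to the part of the definition of concealment.
\begin{enumerate}[label=(\roman*)]
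\item Take $w=d$ and $\pi=0$. Then $\E_iD_{it}=a_{it}$ and $\Pi_i=\nu I$, and $Y_{it}$ is an independent fair sign.
\item Take $w=y$ and $\pi>0$. Then $\E_iD_{it}=0$, $\E_iY_{it}=a_{it}$ and $\Pi_i=\pi I$. The conditional covariance of $Z_{it}$ and $Y_{it}$ is $\nu$, so Assumption~\ref{a:exog} holds with $\theta_0=\nu/\pi$.
\end{enumerate}
Each nuisance function equals $f$ or zero on the support. By Remark~\ref{r:noise}, these laws belong to $\mathcal P(\F)$. To conceal $\kappa$, it suffices to construct close priors with $\nu=0$ and $\nu=\kappa$. We treat (i) and (ii) together.

\medskip\noindent
\textbf{Step 1: Part (a).} First take $a_{it}=0$ under both priors. Then $1+\chi^2\le\exp(8n\kappa^2/7)$. With $\kappa=1/(3\sqrt n)$, the total variation distance is at most $\sqrt{\chi^2}/2<1/4$.

Next let $\kappa=\min\{A^2,\sqrt K/(5n)\}$, and let the $X_{it}$ be independent and uniform on the $K$ points. Under the first prior, $\nu=0$ and $a_{it}=\sqrt\kappa\,\varsigma(X_{it})$, where the $\varsigma(x)$ are independent fair signs. Under the second, $\nu=\kappa$ and $a_{it}=0$. The likelihood ratio of one observation is
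\[
1+\frac{\sqrt\kappa\,\varsigma(x)(z+w)}{1+\pi zd+\kappa zw}.
\]
Under the second law, the product of the ratios for $\varsigma$ and $\tilde\varsigma$ has mean $1+\kappa_1K^{-1}\sum_x\varsigma(x)\tilde\varsigma(x)$, for a constant $\kappa_1\in[0,3\kappa]$. Averaging its $n$th power over independent $\varsigma$ and $\tilde\varsigma$ gives
\[
1+\chi^2\le\{\cosh(n\kappa_1/K)\}^K\le\exp\{9n^2\kappa^2/(2K)\}\le e^{9/50}.
\]
The distance is again below $1/4$.

\medskip\noindent
\textbf{Step 2: The priors for part (b).} Put
\[
J=\lceil4/\eta\rceil,\qquad M=4J^2+1\le101/\eta^2,\qquad G=\lceil N^{1+\eta/2}T^2\rceil,\qquad\Sigma=\{-1,1\}^M .
\]
Since $\eta^3\log N\ge216$, we have $2^{M+1}\le N^{\eta/2}$, and so $G2^M\le K$. Identify $G2^M$ of the interpolated points with $\{1,\dots,G\}\times\Sigma$. Call the first coordinate of a point its \emph{group}.

Let $c_0=1/(4\cdot101^4)$, $\kappa=c_0A^2\eta^8$ and $\delta=\kappa M^2/A^2$. Then $\delta\le1/(4M^2)$. Take $q^0$ and $q^1$ from Lemma~\ref{l:sums}. The first prior uses $(q,\nu)=(q^0,0)$, and the second uses $(q,\nu)=(q^1,\kappa)$. The lemma with $\psi(q)=q$ shows that
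\begin{equation}\label{eq:v}
v:=(A/M)^2\sum_jq_j+\nu\quad\text{is the same for both priors.}
\end{equation}
Write $\lambda_j=\sqrt{1-q_j}$.

Each prior draws independent uniform permutations $\sigma_1,\dots,\sigma_G$ of $\Sigma$. The point $(g,u)$ has the hidden \emph{label} $\sigma_g(u)$. Given the permutations, individuals are generated independently as follows. The type $\xi_i$ is uniform on $\Sigma$. Given $\xi_i$, and independently for each $t$, draw a uniform group $g_{it}$ and an independent label $L_{it}\in\Sigma$. The coordinates of $L_{it}$ are independent, with means $\lambda_j\xi_{ij}$. Set
\[
X_{it}=\big(g_{it},\sigma_{g_{it}}^{-1}(L_{it})\big),\qquad
f(g,u)=\frac AM\sum_j\sigma_g(u)_j,\qquad
\gamma_i=-\frac AM\sum_j\lambda_j\xi_{ij}.
\]
Then $|f|\le A$ and
\begin{equation}\label{eq:a}
a_{it}=\frac AM\sum_j(L_{itj}-\lambda_j\xi_{ij}),\qquad|a_{it}|\le2A\le\tfrac18 .
\end{equation}
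Draw the responses from \eqref{eq:pmf}. Each choice of the permutations gives a law in $\mathcal P(\F)$.

\medskip\noindent
\textbf{Step 3: The group graph consists of small trees.} Under both priors, the $g_{it}$ are independent and uniform. Consider the bipartite multigraph of individuals and groups, and let $\beta=G/(NT^2)\ge N^{\eta/2}$.

A cycle through $\ell\ge1$ individuals can be specified in at most $(NT^2)^\ell$ ways. Each specification imposes $\ell$ equalities on disjoint pairs of observations, and so has probability $G^{-\ell}$. A cycle therefore exists with probability at most $\sum_{\ell\ge1}\beta^{-\ell}=1/(\beta-1)$.

If a component has more than $J$ individuals, some $J+1$ individuals are spanned by a tree in which adjacent individuals share a group. Fix the tree and a pair of periods for each of its edges. The $J$ equalities form a forest on the observations, so they have probability $G^{-J}$. By Cayley's formula, such a component exists with probability at most
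\[
\binom N{J+1}(J+1)^{J-1}(T^2/G)^J\le N(e/\beta)^J\le e^J/N .
\]
Now $\beta\ge\exp\{3(\log N)^{2/3}\}$ and $J\le5/\eta\le(\log N)^{1/3}$. Hence, outside an event of probability at most
\[
\tau_N=\big[\exp\{3(\log N)^{2/3}\}-1\big]^{-1}+N^{-1}\exp\{(\log N)^{1/3}\},
\]
the graph is a forest with at most $J$ individuals in each component. Condition on such an array $(g_{it})$. We show that the data then have exactly the same distribution under the two priors.

\medskip\noindent
\textbf{Step 4: Reduction to a Markov field on a forest.} Partition the observations according to the value of $(g_{it},L_{it})$. By \eqref{eq:a}, the labels and responses are independent of the permutations. Given the labels and responses, the second coordinates of the $X_{it}$ are therefore uniform among the arrays that induce this same partition. So it suffices to match the joint law of the partition and the responses.

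By M\"obius inversion over partitions, it suffices to match
\begin{equation}\label{eq:target}
\E\Big[\mathbf 1\{L_{it}\text{ is constant on each block of }\mathcal C\}\prod_{i,t}\varphi_\nu(z_{it},d_{it},y_{it}\mid a_{it})\Big]
\end{equation}
for every array of responses and every partition $\mathcal C$ that refines the groups.

Form the bipartite graph of individuals and blocks of $\mathcal C$, with the observations as edges. It is obtained from the group graph by splitting vertices. It is therefore a forest with at most $J$ individuals in each component. The probability of given types $(\xi_i)$ and given common labels $(L_k)_{k\in\mathcal C}$ is
\[
2^{-M(n-|\mathcal C|)}\times\Big[2^{-M(N+|\mathcal C|)}\prod_{j=1}^M\ \prod_{\text{edges }(i,k)}(1+\lambda_j\xi_{ij}L_{kj})\Big].
\]
The first factor is common to the two priors. Because the graph is a forest, the bracket is a probability distribution. Write $\E_*$ for its expectation. Under this distribution, different coordinates $j$ are independent, and so are different components. For each $j$, the products $\xi_{ij}L_{kj}$ are independent across edges and have mean $\lambda_j$. It remains to match $\E_*\prod\varphi_\nu$.

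Consider a block with a single observation, and condition on the values at all other vertices. The variable $a_{it}$ has conditional mean zero and conditional variance $(A/M)^2\sum_jq_j$. Its factor thus integrates to $(1+\pi zd+vzw)/8$, which is common to the two priors by \eqref{eq:v}. Remove all such blocks. In a remaining component, every block has degree at least two. Since the component is a tree with at most $J$ individuals, it has $E\le2J-2$ edges. This bound does not involve $T$.

\medskip\noindent
\textbf{Step 5: Matching cumulants.} Fix one remaining component, and index its observations by edges $e$. The product of the factors \eqref{eq:pmf} is a linear combination of terms
\[
\prod_{e\in\mathcal E_1}a_e\prod_{e\in\mathcal E_2}(a_e^2+\nu),
\]
where $\mathcal E_1$ and $\mathcal E_2$ are disjoint. The coefficients are common to the two priors. Put $\tilde a_e=a_e+\sqrt\nu\,\varepsilon_e$, where the $\varepsilon_e$ are new independent fair signs. The displayed term has the same expectation as $\prod_{\mathcal E_1}\tilde a_e\prod_{\mathcal E_2}\tilde a_e^2$. By the moment--cumulant formula, it suffices to match the joint cumulants of $(\tilde a_e)$ in which no edge appears more than twice.

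The cumulants that involve only one edge are the mean, which is zero, and the variance, which is $v$. These match by \eqref{eq:v}.

Now take a cumulant of order $h\le2E$ that involves at least two distinct edges. The independent signs $\varepsilon_e$ do not contribute to it. Cumulants add over independent coordinates, so by \eqref{eq:a} it equals
\[
(A/M)^h\sum_{j=1}^M\psi(q_j).
\]
Here $\psi(q)$ is the corresponding joint cumulant of the variables $x_e=L_k-\lambda\xi_i$, for $e=(i,k)$, in the field with a single coordinate and $\lambda=\sqrt{1-q}$. The function $\psi$ has two properties.

\emph{It is a polynomial of degree less than $M$.} A joint moment of the $x_e$ of order $h'$ is the uniform average, over all signs at the vertices, of $\prod_{(i,k)}(1+\lambda\xi_iL_k)$ times $h'$ factors $L_k-\lambda\xi_i$. It is thus a polynomial in $\lambda$ of degree at most $E+h'$. It is even in $\lambda$, as is seen by changing the signs of $\lambda$ and of every $\xi_i$. The cumulant is a linear combination of products of at most $h$ moments whose orders sum to $h$. Its degree in $\lambda$ is at most $hE+h\le2E(E+1)$. Its degree in $q=1-\lambda^2$ is therefore at most $E(E+1)<M$.

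\emph{It satisfies $\psi'(0)=0$.} The variables $|x_e|=1-\lambda\xi_iL_k$ are independent across edges, and
\[
\E_*|x_e|=\E_*x_e^2=1-\lambda^2=q .
\]
A moment that involves $\ell$ distinct edges, each at most twice, is therefore at most $q^\ell$ in absolute value. Every term in the cumulant is either a product of at least two moments or a single moment with $\ell\ge2$. Hence $\psi(q)=O(q^2)$ as $q\downarrow0$.

Lemma~\ref{l:sums} now gives $\sum_j\psi(q_j^0)=\sum_j\psi(q_j^1)$. All the required cumulants match, and so does \eqref{eq:target}. The two priors are $\tau_N$-close, which proves (b).

\medskip\noindent
\textbf{Step 6: The variant in Remark~\ref{r:laws}.} Steps 4 and 5 use only that $\varphi_\nu$ is a fixed affine function of $(a,a^2+\nu)$. We may therefore let $z\in\{-1,0,1\}$ and replace \eqref{eq:pmf} by
\[
\frac14\Big\{\frac{1+aw}{3}+\frac z2(a+\pi d)+(a^2+\nu)\frac{3z^2-2+zw}{2}\Big\}.
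\]
This is a probability mass function in our parameter range. It gives the same conditional means as before, and the same conditional covariances of $Z_{it}$ with $D_{it}$ and $Y_{it}$. The conditional variance of $Z_{it}$ is now the constant $2/3+\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:discrete}}
The class $\F_K$ interpolates $K$ points at scale $1/16$. Proposition~\ref{p:lower} and Remark~\ref{r:cons} give part (c). They also give the lower bound in part (a), since $\sqrt K/n\le N^{-1/2}$ there.

For the upper bounds, let each point be a cell. In part (a), the cycle projection has $\omega=0$. By Proposition~\ref{p:rank}(b), $\Delta\le C\sqrt{\bar K}/n$ with probability at least $1-2N^{-\epsilon}$. Proposition~\ref{p:valid} then applies.

In part (b), take $b$ and $J$ from Proposition~\ref{p:rank}(c), and note that $\log(2b)\le C\log\{2+K/(NT^2)\}$. If $J=0$, then $\log(2b)/\log N>\epsilon/2$, and the claim follows from $\pi^*\le B$. If $J\ge1$, the sum \eqref{eq:chain} telescopes for every $f\in\F_K$. It gives $v'f(X)=0$ for a closed chain and $\{v'f(X)\}^2\le2/J$ for a chain of length $J$. The chain projection thus has $\omega\le2/J$. With probability at least $1-2N^{-\epsilon/3}$,
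\[
\Delta\le C(J^{-1}+N^{-\epsilon/6})\le C\log(2b)/\log N ,
\]
and Proposition~\ref{p:valid} applies again.

Parts (a) and (b) give the sufficiency in the final equivalence. If the limit superior is positive, part (c) applies along a subsequence with a fixed $\eta>0$, which gives the necessity. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}
\textbf{Step 1: Part (a).} Place disjoint smooth bumps of width $\lceil K^{1/p}\rceil^{-1}$ on a regular grid. This shows that, for every $K$, the class $\mathcal H_s$ interpolates $K$ points at scale $A=cK^{-s/p}\le1/16$. Proposition~\ref{p:lower}(a) with $K=\lceil n^{2p/(4s+p)}\rceil$ gives the first two terms. For the third, apply Proposition~\ref{p:lower}(b) with $\eta=6(\log N)^{-1/3}$ and $K=\lceil N^{1+\eta}T^2\rceil$. The concealed value is at least
\[
cK^{-2s/p}\eta^8\ge(NT^2)^{-2s/p}\exp\{-C(\log N)^{2/3}\}.
\]

\medskip\noindent
\textbf{Step 2: Part (b).} Partition $[0,1]^p$ into $K$ equal cubes, where $K$ is the largest $p$th power of an integer that does not exceed $\min\{n^{2p/(4s+p)},NT^2/96\}$. Use the cycle projection.

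For $f\in\mathcal H_s$, subtract from $f$, in each occupied cube, its value at one sample point in that cube. This does not change $Qf(X)$. It leaves at most $H$ nonzero entries, each at most $CK^{-s/p}$ in absolute value. On the event in Proposition~\ref{p:rank}(b) we have $H\le4R$, and so $\omega\le CK^{-2s/p}$. On that event,
\[
\Delta\le C\big(K^{-2s/p}+n^{-1/2}+\sqrt K/n\big)\le C\rho .
\]
Now apply Proposition~\ref{p:valid}.

\medskip\noindent
\textbf{Step 3: Part (c).} Take the piecewise polynomials of degree at most $\lceil s\rceil-1$ on a regular grid, with total dimension between $cn$ and $n/4$. Let $Q$ remove these functions and the individual dummies. Then $R\ge n-N-n/4\ge n/4$. Taylor's theorem gives $|Qf(X)|^2\le Cn\cdot n^{-2s/p}$ for $f\in\mathcal H_s$. Thus $\Delta\le C(n^{-2s/p}+n^{-1/2})$ surely, and Proposition~\ref{p:valid} applies.

For the final statement, combine (a) with (b) if $s\le1$. If $s\ge p/4$, both $\rho$ and the bound in (c) have order $n^{-1/2}$. If $T=N^{o(1)}$, then $n^{-2s/p}=(NT^2)^{-2s/p}N^{o(1)}$, so (a) and (c) match. \qed

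\begin{thebibliography}{99}\small
\bibitem[Anderson and Rubin(1949)]{ar} Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics}, 20, 46--63.
\bibitem[Aronow and Lopatto(2026)]{aronow} Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\bibitem[Baiardi et al.(2026)]{baiardi} Baiardi, A., Clarke, P., Naghi, A. A. and Polselli, A. (2026). Double machine learning for static panel data with instrumental variables: New method and applications. arXiv:2603.20464.
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Cattaneo et al.(2018)]{cattaneo} Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association}, 113, 1350--1361.
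\bibitem[Chernozhukov et al.(2018)]{chernozhukov} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.
\bibitem[Clarke and Polselli(2023)]{clarke} Clarke, P. and Polselli, A. (2023). Double machine learning for static panel models with fixed effects. arXiv:2312.08174.
\bibitem[Dobriban et al.(2026)]{dobriban} Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
\bibitem[Donald and Newey(1994)]{donald} Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{Journal of Multivariate Analysis}, 50, 30--40.
\bibitem[Dufour(1997)]{dufour} Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica}, 65, 1365--1387.
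\bibitem[Gu(2026)]{gu} Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\bibitem[Halkiewicz(2026)]{halkiewicz} Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.
\bibitem[Hu and Simchi-Levi(2026)]{hu} Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\bibitem[Jochmans and Weidner(2019)]{jochmans} Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. \emph{Econometrica}, 87, 1543--1560.
\bibitem[Kong and Valiant(2018)]{kong} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems}, 31.
\bibitem[Meng(2026)]{meng} Meng, A. (2026). Weak-instrument inference and model diagnostics in double machine learning for linear instrumental variable models. arXiv:2611.10863.
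\bibitem[Mossel et al.(2015)]{mossel} Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probability Theory and Related Fields}, 162, 431--461.
\bibitem[Noack and Rothe(2024)]{noack} Noack, C. and Rothe, C. (2024). Bias-aware inference in fuzzy regression discontinuity designs. \emph{Econometrica}, 92, 687--711.
\bibitem[Robins et al.(2008)]{robins08} Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. IMS.
\bibitem[Robins et al.(2009)]{robins09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.
\bibitem[Shen et al.(2020)]{shen} Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, 48, 3589--3618.
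\bibitem[Verdier(2020)]{verdier} Verdier, V. (2020). Estimation and inference for linear models with two-way fixed effects and sparsely matched data. \emph{Review of Economics and Statistics}, 102, 1--16.
\bibitem[Verzelen and Gassiat(2018)]{verzelen} Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24, 3683--3710.
\bibitem[Zeng et al.(2024)]{zeng} Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{thebibliography}

\end{document}
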